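\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Optimal Local Search for Every Submodularity Index under Partition Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A word-level textual attack maximizes a non-negative set function that is defined only on the feasible sets of a partition matroid, and that need not be monotone or submodular. Liu, Lu, Chen and Tang bounded the local optima of such a function through its submodularity index, with an error that grows with the number of candidate words. We determine the best possible guarantee of this kind. For every rank $r$ and all bounds on the indices of orders $2,\dots,r$, the optimal ratio is the value of a linear program with $O(r^2)$ variables. A local search guided by the dual solution attains it, to any accuracy, with a number of queries nearly linear in the number of candidates. Exceeding it takes quadratically many queries. For the indices of orders $2$ and $r$, exceeding its large-rank limit takes exponentially many. We find this limit in closed form for order $2$, and up to a constant factor for order $r$. In particular, a constant ratio is achievable at an additive cost of less than one submodularity index, whatever the size of the instance.
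\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{ext} classifiers can often be fooled by replacing a few words of their input \cite{alzantot,zang}. An attacker first lists admissible substitutes for each word, and then queries the model to decide which of them to use. The second step maximizes a set function $f$ over a partition matroid on the set $V$ of all substitutes. The function is rarely submodular \cite{liu}. It also has no natural value on infeasible sets, since no sentence holds two words in one position.

Liu \textit{et al.}~\cite{liu} gave a guarantee for this general problem. They set $f=0$ on infeasible sets and use the submodularity index $\lambda_f\le 0$ of Zhou and Spanos \cite{zhou}. Their Theorem~1 states that a local optimum $S$ and an optimum $C$ satisfy
\begin{equation}\label{eq:old}
2f(S)+f(V\setminus S)\ge f(C)+\max\{\xi\lambda_f(V,2),\ \xi'\lambda_f(V,2)+\lambda_f(S,|C\setminus S|)\},
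\end{equation}
for explicit coefficients $\xi,\xi'\ge |S|\cdot|V\setminus(S\cup C)|$. Two issues remain. First, the error grows with $|V|$, and the index charges for the artificial drop to zero. For word substitution this makes the right side of \eqref{eq:old} non-positive outside degenerate cases (Lemma~\ref{lem:void}). Second, \eqref{eq:old} does not tell us what ratio is achievable at a given level of non-submodularity.

We resolve both issues. We measure the index on feasible sets only, writing $\lambda(k)$ for the index of order $k$. For every rank $r$ and all bounds on $\lambda(2),\dots,\lambda(r)$, we identify the optimal ratio and give a local search that attains it (Theorems~\ref{thm:main} and~\ref{thm:limit}). The search uses the moves of \cite{liu}, but evaluates a solution by a weighted average over its subsets. A single linear program describes both sides: its primal solution is a hard instance, and its dual solution gives the weights.

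We then evaluate the ratio for large rank (Theorem~\ref{thm:value}). If $\binom r2|\lambda(2)|\le\eta f(C)$, it is exactly
\[
\max_{0\le u\le1}\Big\{\frac{u-u^4}{3}-\eta u(1-u)\Big\}.
\]
If $|\lambda(r)|\le\zeta f(C)$, it is $\Theta((1-2\zeta)_+^3)$, where $x_+=\max\{x,0\}$. As one consequence, for $f\le1$ and any $\delta>0$ we find a feasible set $X$ with
\begin{equation}\label{eq:new}
\E f(X)\ge\max\Big\{4^{-4/3}f(C)+\frac{r^2}{8}\lambda(2),\ \ 0.153f(C)+0.847\lambda(r)\Big\}-\delta ,
\end{equation}
without knowing the indices. Neither coefficient of the index depends on $|V|$, and the second is an absolute constant.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:methods} formulates the problem, presents the algorithm and its bounds, and proves them. Section~\ref{sec:conclusion} discusses what is left open.

\section{Related Work}\label{sec:related}
Earlier guarantees differ in what they assume about the objective. For non-negative functions that are submodular on all of $2^V$, repeated local search gives ratio $1/4$ over a matroid \cite{lee}. Continuous methods give $0.401$ \cite{bf} and $4/9$ \cite{al}, and the recent preprint \cite{threshold} describes the optimal threshold by linear programs. These analyses use the values of $f$ on infeasible sets, and our lower bounds show that their ratios do not carry over to the present problem. Feasible queries for monotone objectives are studied in \cite{origin}. For one choice per position, submodularity on feasible sets is called submodularity in every orthant. Ward and \v{Z}ivn\'y \cite{wz} approximate such functions under an additional monotonicity condition. Lei \textit{et al.}~\cite{lei} prove submodularity of textual attack objectives for some simplified networks.

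For non-submodular functions, Zhou and Spanos \cite{zhou} introduced the index to analyze random greedy under a cardinality constraint. Moon \textit{et al.}~\cite{moon} applied it to unconstrained local search. The extension \eqref{eq:old} to partition matroids \cite{liu} is the work closest to ours.

We borrow several tools. Local search on an auxiliary potential is known as non-oblivious local search \cite{khanna}. Weighting subsets by their size is due to Filmus and Ward \cite{fw}, who also used linear programming to design potentials. Dummy elements are used as in \cite{bfns}. Our lower bounds hide an optimum in the manner of Nemhauser and Wolsey \cite{nw}, and Lemma~\ref{lem:flat} adapts the smoothing step of Vondr\'ak's symmetry gap method \cite{vondrak}. Restoring submodularity by adding a concave function of the cardinality is standard; see \cite{cdk} for additive approximate submodularity. Obtaining an algorithm and matching hardness from one program is in the spirit of \cite{raghavendra,threshold}. What is new here is that these tools match exactly for arbitrary objectives on feasible sets, at every rank and every value of the indices.

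\section{Methods}\label{sec:methods}
\subsection{Problem Formulation}
Let $V$ be partitioned into blocks $B_1,\dots,B_n$ with capacities $1\le d_i\le|B_i|$. The rank is $r=\sum_i d_i\ge2$. A set $A$ is feasible if $|A\cap B_i|\le d_i$ for all $i$; word substitution is the case $d_i=1$. We may query a non-negative function $f$ on feasible sets. Let $C$ be a maximizer, and assume $f(C)>0$. Write $f_T(A)=f(A\cup T)-f(A)$ and $[r]=\{1,\dots,r\}$.

\begin{definition}\label{def:index}
For $2\le k\le r$, the feasible submodularity index of order $k$ is
\[
\lambda(k)=\min\Big\{\sum_{x\in T}f_{\{x\}}(A)-f_T(A):\ A\cap T=\varnothing,\ |T|\le k,\ A\cup T\text{ feasible}\Big\}.
\]
Let $\eps=(\epsilon_2,\dots,\epsilon_r)$ be non-decreasing, with entries in $[0,\infty]$. We call $f$ $\eps$-bounded if $\lambda(k)\ge-\epsilon_kf(C)$ for all $k$.
\end{definition}

Always $-kf(C)\le\lambda(k)\le0$, so every objective is $\eps$-bounded for some finite $\eps$. The index $\lambda_f(V,k)$ in \eqref{eq:old} is the same minimum without the feasibility condition. Hence $\lambda(k)\ge\lambda_f(V,k)$, however $f$ is extended. The next lemma shows why the distinction matters.

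\begin{lemma}\label{lem:void}
Extend $f$ by zero to infeasible sets. If $|B_i|\ge d_i+2$, then $\lambda_f(V,2)\le-f(C)/\binom{d_i+2}{2}$.
\end{lemma}
\begin{proof}
Let $\ell=d_i-|C\cap B_i|$ and fix $\ell+2$ elements of $B_i\setminus C$. Let $a_j$ be the mean of $f(C\cup Y)$ over the $j$-subsets $Y$ of these elements. Then $a_{\ell+1}=a_{\ell+2}=0$, so
\[
f(C)=a_0=\sum_{j=0}^{\ell}(j+1)(a_j-2a_{j+1}+a_{j+2})\le\binom{\ell+2}{2}|\lambda_f(V,2)|.\qedhere
\]
\end{proof}

Thus, once some word has three substitutes, the right side of \eqref{eq:old} is non-positive whenever $|S|\cdot|V\setminus(S\cup C)|\ge3$. In that situation the ratios $1/3$ and $1/2$, which \cite{liu} derives for a submodular extension by zero, apply only to the zero function.

Substituting the feasible index into \eqref{eq:old} does not help. Take $d_i=1$ and $|B_i|=3$, a feasible set $C$ of size $r$, and an element $a\notin C$. Let $f(A)=2$ if $a\in A$, and $f(A)=|A\cap C|$ otherwise. Every $\lambda(k)$ is zero, yet $\{a\}$ is a local optimum of value $2$, while $f(C)=r$. We therefore change the function that guides the search.

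\subsection{The Local Search Algorithm}
Add $d_i$ dummy elements to $B_i$, and let $f$ ignore them. This changes neither the optimum nor the indices. A \emph{base} contains exactly $d_i$ elements of each enlarged block, and we pad $C$ to a base. A \emph{neighbor} of a base is obtained by one exchange within a block. Exchanges that involve a dummy include the insertions and deletions of \cite{liu}.

For a base $S$, let $\bar f_i(S)$ be the mean of $f$ over the $i$-subsets of $S$. For $w\in\mathbb R^r$ define the potential
\[
\Phi_w(S)=\sum_{i=1}^r\frac{w_i}{i}\,\bar f_i(S).
\]
A base is a \emph{local optimum} of $\Phi_w$ if no neighbor has a larger potential. The weights come from the following program. In it, $h(i,j)$ stands for the value of a set with $j$ elements of the optimum and $i$ other elements.

\begin{definition}\label{def:table}
For an array $h$ indexed by integers $i,j\ge0$ with $i+j\le r$, put
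\[
Dh(i,j;a,b)=h(i+a,j+b)-h(i,j)-a\,[h(i+1,j)-h(i,j)]-b\,[h(i,j+1)-h(i,j)].
\]
It is an $\eps$-table if $h\ge0$, $h(0,r)=1$, and $Dh(i,j;a,b)\le\epsilon_{a+b}$ whenever $a,b\ge0$ and $2\le a+b\le r-i-j$. Its value is $\val(h)=\max_{0\le i\le r}h(i,0)$. Its gaps are $\gamma_i(h)=h(i,0)-h(i-1,1)$ for $i\in[r]$. It is blind if all gaps vanish. Define
\begin{equation}\label{eq:lp}
\rho_r(\eps)=\min\{\val(h): h\text{ is a blind $\eps$-table}\}.
\end{equation}
\end{definition}

This is a linear program with $O(r^2)$ variables and $O(r^4)$ constraints. The table $h\equiv1$ is feasible, so $0\le\rho_r(\eps)\le1$. Clearly $\rho_r$ is non-increasing in $\eps$.

Our weighted local search (WLS) takes $\eps$ and an accuracy $\delta\in(0,1)$. Its query bound assumes $f\le1$, as holds for a predicted probability.
\begin{enumerate}
\item Compute the weights $w$ of Lemma~\ref{lem:dual}. Set $\tau=\delta/(3r)$, and let $S$ be the base of dummies.
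\item Estimate $\Phi_w$ at $S$ and at all its neighbors by sampling. If some estimate exceeds that of $S$ by at least $\tau$, move to that neighbor and repeat this step, for at most $\lceil12r^2/\tau\rceil+1$ rounds in total.
\item For each $i=0,\dots,r$, draw a uniform $i$-subset of $S$. Return the best of these sets, without its dummies.
\end{enumerate}

\subsection{Approximation Bound}
Below, $X$ denotes the feasible set returned by an algorithm.

\begin{theorem}\label{thm:main}
For every $r$ and $\eps$ there are weights $w$, depending on nothing else, such that the following hold.
\begin{enumerate}
\item[(a)] For every partition matroid of rank $r$, every $\eps$-bounded $f$, and every local optimum $S$ of $\Phi_w$,
\[
\max_{0\le i\le r}\bar f_i(S)\ge\rho_r(\eps)f(C).
\]
\item[(b)] If also $f\le1$, WLS achieves $\E f(X)\ge\rho_r(\eps)f(C)-\delta$ with $|V|\log|V|\cdot\poly(r/\delta)$ queries.
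\item[(c)] Let $d_i=1$ and $|B_i|=m\ge2$ for all $i$. For every randomized algorithm making at most $Q$ queries, there is an $\eps$-bounded $f$ with $f(C)=1$ on which
\[
\E f(X)\le\rho_r(\eps)+\frac{(Q+1)r^4}{2|V|^2}.
\]
\end{enumerate}
\end{theorem}

So at each rank, no algorithm with $o(|V|^2)$ queries has a better ratio in terms of the indices. For large rank the obstacle is stronger. Given $\eta\in[0,\infty]$ and $\zeta\in(0,\infty]$, consider the objectives with
\begin{equation}\label{eq:class}
\binom r2|\lambda(2)|\le\eta f(C)\qquad\text{and}\qquad|\lambda(r)|\le\zeta f(C).
\end{equation}
They correspond to $\epsilon_2=\min\{\eta/\binom r2,\zeta\}$ and $\epsilon_k=\zeta$ for $k\ge3$. For this vector we speak of $(\eta,\zeta)$-tables and write $\rho_r(\eta,\zeta)$. Let $\rho(\eta,\zeta)=\inf_{r\ge2}\rho_r(\eta,\zeta)$, a ratio that Theorem~\ref{thm:main} provides at every rank.

\begin{theorem}\label{thm:limit}
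We have $\rho_r(\eta,\zeta)\to\rho(\eta,\zeta)$ as $r\to\infty$. Moreover, for every $\delta>0$ there are constants $m$ and $c>0$ with the following property. If $r$ is large, $d_i=1$ and $|B_i|=m$, then every randomized algorithm making at most $e^{cr}$ queries has $\E f(X)\le\rho(\eta,\zeta)+\delta$ on some $f$ that satisfies \eqref{eq:class} and $f(C)=1$.
\end{theorem}

\begin{theorem}\label{thm:value}
Let $P_\eta(u)=(u-u^4)/3-\eta u(1-u)$.
\begin{enumerate}
\item[(a)] For $0\le\eta<\infty$, we have $\rho(\eta,\infty)=\max_{0\le u\le1}P_\eta(u)$. This is positive exactly when $\eta<1$.
\item[(b)] For $0<\zeta<\infty$, we have $\frac1{16}(1-2\zeta)_+^3\le\rho(\infty,\zeta)\le20(1-2\zeta)_+^3$. In addition,
\[
\rho(\infty,\zeta)\ge\max\Big\{\frac{1-\ln2}{2}-\frac{1+\ln2}{2}\,\zeta,\ \ 4^{-4/3}-O(\sqrt\zeta)\Big\}.
\]
\end{enumerate}
\end{theorem}

An attacker does not know the indices of the model, but they can be guessed.

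\begin{corollary}\label{cor:free}
Let $f\le1$. One algorithm, given only $\delta$, achieves $\E f(X)\ge\rho_r(\eta,\zeta)f(C)-\delta$ for all $\eta,\zeta$ satisfying \eqref{eq:class}, using $|V|\log|V|\cdot\poly(r/\delta)$ queries. In particular it achieves \eqref{eq:new}. With $r^{O(\delta^{-1}\log(r/\delta))}$ times as many queries, it achieves $\rho_r(\eps)f(C)-\delta$ for all $\eps$ that bound $f$.
\end{corollary}

\subsection{Proof of Theorem 1}
Lemma~\ref{lem:table} turns any base into a table. Lemmas~\ref{lem:repair} and~\ref{lem:dual} produce weights of polynomial size that certify the value of every table. Lemma~\ref{lem:hide} turns a table back into an instance.

\begin{lemma}\label{lem:table}
Let $f$ be $\eps$-bounded and let $S$ be a base. There are an $\eps$-table $h$ and bases $S^1,\dots,S^r$, each equal to $S$ or a neighbor of it, such that $\bar f_i(S)=h(i,0)f(C)$ for all $i$ and, for all $w$,
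\begin{equation}\label{eq:swap}
\sum_{p=1}^r[\Phi_w(S)-\Phi_w(S^p)]=f(C)\sum_{i=1}^rw_i\gamma_i(h).
\end{equation}
\end{lemma}
\begin{proof}
Write $S=\{s_1,\dots,s_r\}$ and $C=\{c_1,\dots,c_r\}$ so that $s_p$ and $c_p$ lie in the same block, and each common element has the same index in both lists. Put $S_I=\{s_p:p\in I\}$ and $C_J=\{c_p:p\in J\}$. For disjoint $I,J\subseteq[r]$, the set $S_I\cup C_J$ is feasible and has $|I|+|J|$ elements. Let $h(i,j)$ be the mean of $f(S_I\cup C_J)/f(C)$ over disjoint $I,J$ of sizes $i,j$. Then $h\ge0$, $h(0,r)=1$ and $h(i,0)f(C)=\bar f_i(S)$.

Choose disjoint $I,J,I',J'$ of sizes $i,j,a,b$ uniformly. Apply Definition~\ref{def:index} to $A=S_I\cup C_J$ and $T=S_{I'}\cup C_{J'}$, and take expectations. This gives $Dh(i,j;a,b)\le\epsilon_{a+b}$.

Let $S^p$ be $S$ with $s_p$ replaced by $c_p$. For a uniform $(i-1)$-subset $I$ of $[r]\setminus\{p\}$,
\[
\bar f_i(S)-\bar f_i(S^p)=\frac ir\,\E\big[f(S_I\cup\{s_p\})-f(S_I\cup\{c_p\})\big].
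\]
The sum over $p$ is $i\gamma_i(h)f(C)$, which proves \eqref{eq:swap}.
\end{proof}

We will repeatedly use the blind table $q(i,j)=1-(1-\frac{i+j}{r})^2$. It satisfies
\begin{equation}\label{eq:q}
0\le q\le1,\qquad q(0,r)=1,\qquad Dq(i,j;a,b)=-k(k-1)/r^2\quad\text{for }k=a+b.
\end{equation}

\begin{lemma}\label{lem:repair}
Every $\eps$-table $h$ satisfies $\rho_r(\eps)\le\val(h)+3r^2\max_i|\gamma_i(h)|$.
\end{lemma}
\begin{proof}
Let $\gamma=\max_i|\gamma_i(h)|$. Form $h_1$ by replacing $h(i,0)$ with $h(i-1,1)$ for each $i\in[r]$. Then $h_1\ge0$, $h_1(0,r)=1$, and all gaps vanish. Each entry moves by at most $\gamma$, so $Dh_1\le\epsilon_k+2k\gamma$ when $a+b=k$. Put $\theta=2r^2\gamma$. By \eqref{eq:q} and $k\ge2$, the array $(h_1+\theta q)/(1+\theta)$ is a blind $\eps$-table. Its value is at most $\val(h)+\gamma+\theta$.
\end{proof}

\begin{lemma}\label{lem:dual}
There is $w\in\mathbb R^r$ with $\|w\|_1\le3r^2$ such that every $\eps$-table $h$ satisfies
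\[
\val(h)\ge\rho_r(\eps)+\sum_{i=1}^rw_i\gamma_i(h).
\]
If the finite entries of $\eps$ are rational, $w$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Minimize $z+3r^2y$ over $\eps$-tables $h$ and reals $y,z$, subject to $z\ge h(i,0)$, $-\gamma_i(h)\le y$ and $\gamma_i(h)\le y$ for all $i$. By Lemma~\ref{lem:repair}, this linear program has value $\rho_r(\eps)$. Let $\alpha_i,\beta_i\ge0$ be optimal dual multipliers of the last two families of constraints. Since $y$ is free, $\sum_i(\alpha_i+\beta_i)=3r^2$. By strong duality,
\[
z+\sum_i(\beta_i-\alpha_i)\gamma_i(h)\ge\rho_r(\eps)
\]
for all $(h,z)$ that satisfy the remaining constraints. Take $w=\alpha-\beta$ and $z=\val(h)$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $h$ be an $\eps$-table with $h(i,j)=h(i+j,0)$ whenever $j\le\ell$. Let $d_i=1$ and $|B_i|=m\ge2$. For every algorithm making at most $Q$ queries, there is an $\eps$-bounded $f$ with $f(C)=1$ on which
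\[
\E f(X)\le\val(h)+(Q+1)\Pr[\mathrm{Bin}(r,1/m)>\ell].
\]
\end{lemma}
\begin{proof}
Let $Z$ contain one uniform element of each block, chosen independently. Put $M=\max h\ge1$ and
\[
f^Z(A)=h(|A\setminus Z|,|A\cap Z|)/M.
\]
Every pair $(i,j)$ arises from a feasible set, so the maximum of $f^Z$ is $1$. The expression in Definition~\ref{def:index} is a value of $-Dh/M$ with $a+b=|T|$. As $\eps$ is non-decreasing, $f^Z$ is $\eps$-bounded.

Fix the random bits of the algorithm, and answer each query $A$ by $h(|A|,0)/M$. The queries and the output form at most $Q+1$ feasible sets that do not depend on $Z$. Each meets $Z$ in more than $\ell$ elements with probability at most $\Pr[\mathrm{Bin}(r,1/m)>\ell]$. If none does, the run on $f^Z$ is identical, and its output has value at most $\val(h)$. Average over the random bits and $Z$, and then fix a suitable $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
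Take $w$ from Lemma~\ref{lem:dual}. Suppose that no neighbor of $S$ improves $\Phi_w$ by more than $\tau'\ge0$. Lemmas~\ref{lem:table} and~\ref{lem:dual} give
\begin{equation}\label{eq:approx}
\max_i\bar f_i(S)\ge\rho_r(\eps)f(C)-r\tau'.
\end{equation}
The case $\tau'=0$ is (a).

For (b), drawing one subset of each size gives an unbiased estimate of $\Phi_w$ that lies in $[-3r^2,3r^2]$. A round examines at most $r|V|+1$ bases. By Hoeffding's inequality, $\log|V|\cdot\poly(r/\delta)$ fresh samples per base make all estimates in all rounds accurate to within $\tau/4$, except with probability $\delta/2$. When they are accurate, every move gains at least $\tau/2$, so there are at most $12r^2/\tau$ moves. The search then stops at a base satisfying \eqref{eq:approx} with $r\tau'=3r\tau/2=\delta/2$. Step~3 returns expected value at least $\max_i\bar f_i(S)$. Since $\rho_r(\eps)f(C)\le1$, inaccurate estimates cost at most a further $\delta/2$.

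For (c), apply Lemma~\ref{lem:hide} with $\ell=1$ to an optimal solution of \eqref{eq:lp}. The probability there is at most $\binom r2/m^2$, and $|V|=rm$.
\end{proof}

\subsection{Proof of Theorem 2}
We pass from a table to a continuous function, flatten that function near one edge of its domain, and sample it at a larger rank. Let $\Omega=\{(t,s):t,s\ge0,\ t+s\le1\}$. Subscripts $t,s$ denote partial derivatives, and vector inequalities are coordinatewise.

\begin{definition}
An $(\eta,\zeta)$-profile is a function $H:\Omega\to\mathbb R_{\ge0}$ with Lipschitz gradient such that
\begin{enumerate}
\item[(P1)] $H(0,1)=1$, and $H_s(t,0)\le H_t(t,0)$ for all $t$;
\item[(P2)] each coordinate of $\nabla H(y)-\nabla H(x)$ is at most $2\eta\|y-x\|_1$ for $x\le y$;
\item[(P3)] $H(y)\le H(x)+\nabla H(x)\cdot(y-x)+\zeta$ for $x\le y$.
\end{enumerate}
A condition with an infinite parameter is void. The value of $H$ is $\val(H)=\max_tH(t,0)$.
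\end{definition}

Condition (P2) holds exactly when all second partial derivatives are at most $2\eta$ almost everywhere.

\begin{lemma}\label{lem:bernstein}
For every blind $(\eta,\zeta)$-table $h$ there is an $(\eta,\zeta)$-profile $H$ with $\val(H)\le\val(h)$.
\end{lemma}
\begin{proof}
Run $r$ independent trials, each of type one with probability $t$, of type two with probability $s$, and otherwise blank. Let $I,J$ count the two types, and put $H(t,s)=\E h(I,J)$. This polynomial is non-negative, $H(0,1)=1$, and $\val(H)\le\val(h)$. If $I',J'$ are the counts in $r-1$ trials, then
\[
H_t=r\,\E[h(I'+1,J')-h(I',J')],\qquad H_s=r\,\E[h(I',J'+1)-h(I',J')].
\]
At $s=0$ we have $J'=0$, so blindness gives $H_s=H_t$. Each second partial derivative is $r(r-1)$ times a mean of values of $Dh$ with $a+b=2$. This gives (P2).

For (P3), let $x=(t,s)\le y$ with $x\ne y$. Run the trials at $x$. Then turn each blank independently into type one or two, with probabilities given by the vector $(y-x)/(1-t-s)$. Let $a,b$ count these changes. The resulting trials are distributed as at $y$, and summing over the changed trials gives
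\[
\E\,Dh(I,J;a,b)=H(y)-H(x)-\nabla H(x)\cdot(y-x).
\]
Here $Dh$ is zero when $a+b\le1$, and at most $\zeta$ otherwise.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $H$ be an $(\eta,\zeta)$-profile with $\zeta>0$, and let $\delta>0$. There is $\sigma>0$ such that, for every large $r$, some $(\eta,\zeta)$-table $h$ of rank $r$ has $\val(h)\le\val(H)+\delta$ and satisfies $h(i,j)=h(i+j,0)$ for $j\le\sigma r$.
\end{lemma}
\begin{proof}
Let $\nu\in(0,1)$ be small and $\sigma=\nu e^{-1/\nu}$. Define $\psi$ by $\psi(0)=0$ and
\[
\psi'(s)=0\ \ (s\le\sigma),\qquad\psi'(s)=\nu\ln(s/\sigma)\ \ (\sigma\le s\le\nu),\qquad\psi'(s)=1\ \ (s\ge\nu).
\]
Then $0\le\psi'\le1$, $0\le s-\psi(s)\le\nu$, and $0\le s\psi''(s)\le\nu$ almost everywhere. Put
\[
z(t,s)=(t+s-\psi(s),\psi(s))\in\Omega,\qquad G=H\circ z.
\]
The gradient of $G$ is Lipschitz, with
\[
G_t=H_t(z),\qquad G_s=(1-\psi')H_t(z)+\psi'H_s(z).
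\]
By (P1), there is a constant $L$, depending only on $H$, with $(H_s-H_t)(z(t,s))\le Ls$. Since $\psi'=1$ beyond $\nu$, we get $G_s\ge H_s(z)-L\nu$. Hence $G=H+O(\nu)$ and $\nabla G\ge\nabla H-O(\nu)$, with constants depending only on $H$. So $G$ satisfies (P3) with $\zeta+O(\nu)$ in place of $\zeta$.

Now let $x=(t,s)\le y=(t',s')$. Then $z(x)\le z(y)$ and $\|z(y)-z(x)\|_1=\|y-x\|_1$. Condition (P2) for $H$ gives $G_t(y)-G_t(x)\le2\eta\|y-x\|_1$, and also
\[
G_s(y)-G_s(x)\le2\eta\|y-x\|_1+(\psi'(s')-\psi'(s))\,(H_s-H_t)(z(x)).
\]
The last term is at most $Ls(\psi'(s')-\psi'(s))\le L\nu(s'-s)$. Thus $G$ satisfies (P2) with $2\eta+L\nu$ in place of $2\eta$.

Fix $\nu$ so small that $L\nu\le2\delta$, that $G(0,1)\ge1-\delta/2$, and that the extra error in (P3) is at most $\delta\zeta/4$. Let
\[
\tilde h(i,j)=G(i/r,j/r)+\delta q(i,j),\qquad h=\tilde h/\tilde h(0,r).
\]
The denominator is at least $1+\delta/2$. For $a+b=2$, \eqref{eq:q} gives
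\[
D\tilde h\le(2\eta+L\nu-2\delta)/r^2\le\eta\Big/\binom r2.
\]
For general $a,b$, replacing the first differences of $G$ by derivatives changes $D\tilde h$ by $O_\nu(1/r)$. So $D\tilde h\le(1+\delta/2)\zeta$ for large $r$, and $h$ is an $(\eta,\zeta)$-table. The remaining claims follow from $G(t,s)=H(t+s,0)$ for $s\le\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The table of Lemma~\ref{lem:flat} is blind once $\sigma r\ge1$. The two lemmas therefore show that
\begin{equation}\label{eq:profile}
\rho(\eta,\zeta)=\lim_{r\to\infty}\rho_r(\eta,\zeta)=\inf\{\val(H):H\text{ is an $(\eta,\zeta)$-profile}\}.
\end{equation}
Take a profile within $\delta/3$ of the infimum, and apply Lemma~\ref{lem:flat} with accuracy $\delta/3$. Then apply Lemma~\ref{lem:hide} with $\ell=\sigma r$ and $m=\lceil2/\sigma\rceil$. By Hoeffding's inequality the probability there is at most $e^{-\sigma^2r/2}$, so $c=\sigma^2/4$ suffices.
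\end{proof}

\subsection{Proofs of Theorem 3 and Corollary 1}
By \eqref{eq:profile} we may work with either profiles or tables. One lemma supplies all the lower bounds, and two constructions supply the upper bounds.

\begin{lemma}\label{lem:lower}
Let $H$ be an $(\infty,\zeta)$-profile with $0\le\zeta<\infty$.
\begin{enumerate}
\item[(i)] $\val(H)\ge(1-2\zeta)_+^3/16$.
\item[(ii)] $\val(H)\ge\frac{1-\ln2}{2}-\frac{1+\ln2}{2}\zeta$.
\item[(iii)] For $u\in(0,1)$ and every integer $N\ge\log_2(1/u)$,
\[
H(1-u,0)\ge(u-u^4)/3-O_u(1/N)-(3N+1)\zeta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $x\le y$ put $\phi(\theta)=H((1-\theta)x+\theta y)$. By (P3), the function $(\phi(\theta)-\phi(1)+\zeta)/(1-\theta)$ has non-negative derivative on $[0,1)$. Hence
\begin{equation}\label{eq:chord}
H((1-\theta)x+\theta y)\ge(1-\theta)H(x)+\theta(H(y)-\zeta).
\end{equation}
In particular $H(0,s)\ge s(1-\zeta)$. Let $g(t)=H(t,0)$. Fix $(t_0,s)\in\Omega$, and let $t=t_0+\theta(1-s-t_0)$ with $0\le\theta\le1$. Use (P1) and (P3), and then \eqref{eq:chord} with $H(1-s,s)\ge0$. This gives
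\begin{equation}\label{eq:ode}
g(t)+sg'(t)\ge H(t,s)-\zeta\ge(1-\theta)H(t_0,s)-(1+\theta)\zeta.
\end{equation}

For (i), let $\kappa=1-2\zeta>0$, $t_0=0$ and $s=1-\kappa/2$. The right side of \eqref{eq:ode} is at least $s(1-\zeta)-\zeta-\theta\ge\kappa/2-2t/\kappa$. Integrating over $0\le t\le\kappa^2/4$ yields $(\kappa^2/4+s)\val(H)\ge\kappa^3/16$. Finally, $\kappa^2/4+s\le1$.

For the other parts, put $\alpha(u)=H(1-u,0)$ and $\beta(u)=H(1-u,u/2)$. Take $t_0=1-u$ and $s=u/2$, so that $sg'(t)=dg/d\theta$. Multiply \eqref{eq:ode} by $e^\theta$ and integrate up to $\theta=p\in[0,1]$. With $u'=(1-p/2)u$, we obtain
\begin{equation}\label{eq:alpha}
\alpha(u')\ge e^{-p}\alpha(u)+(2-p-2e^{-p})\beta(u)-p\zeta.
\end{equation}
Since $\alpha(1)\ge0$ and $\beta(1)\ge(1-\zeta)/2$, the choice $u=1$, $p=\ln2$ proves (ii).

Next apply \eqref{eq:chord} between $(1-u',0)$ and $(1-u',u/2)$, and use the second inequality of \eqref{eq:ode}:
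\begin{equation}\label{eq:beta}
\beta(u')\ge\tfrac p2\,\alpha(u')+(1-\tfrac p2)(1-p)\beta(u)-2\zeta.
\end{equation}
Substitute \eqref{eq:alpha} into \eqref{eq:beta}. The vector $Y=(\alpha,\beta)^{\top}$ then satisfies $Y(u')\ge M_pY(u)-3\zeta\mathbf 1$. Here $M_p$ has non-negative entries and row sums at most $1$, and
\[
M_p=I+\tfrac p2R+O(p^2),\qquad R=\begin{pmatrix}-2&2\\1&-3\end{pmatrix}.
\]
To reach a given $u$ from $1$, iterate $N$ times with $p=2(1-u^{1/N})\le1$. Since $M_p^N=e^{R\ln(1/u)}+O_u(1/N)$, we get
\[
Y(u)\ge e^{R\ln(1/u)}(0,\tfrac12)^{\top}-\big(O_u(1/N)+(3N+1)\zeta\big)\mathbf 1.
\]
Now $(0,\frac12)=\frac16(2,1)-\frac13(1,-1)$, and these two vectors are eigenvectors of $R$ with eigenvalues $-1$ and $-4$. The first coordinate gives (iii).
\end{proof}

\begin{lemma}\label{lem:pair}
For $0\le\eta\le1$ there is an $(\eta,\infty)$-profile of value $\max_{0\le u\le1}P_\eta(u)$.
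\end{lemma}
\begin{proof}
Write $P_\eta(u)=u(1-u)[(1+u+u^2)/3-\eta]$. For $\eta<1$ the maximum is positive and is attained at an interior point $v$. For $\eta=1$ take $v=1$. In both cases $P_\eta'(v)=0$, so
\[
0\le P_\eta(v)-vP_\eta'(v)=v^2(v^2-\eta).
\]
Hence $\eta\le v^2$. Put $u=1-t$, $z=1-t-s$ and $\mu=\min\{1,\max\{u,2s,v\}\}$. Define
\[
F=\mu^4+\frac{1-4\mu^3}{3}\,z-4\mu^2(\mu-u)s,\qquad H=F-\eta z(1-z)-\eta(v-u-s)_+^2.
\]

\emph{Condition (P2).} The derivative of the formula for $F$ with respect to $\mu$ is $4\mu(\mu-u)(\mu-2s)$. It vanishes on the regions where $\mu$ is not constant. Therefore
\[
F_t=\frac{4\mu^3-1}{3}-4\mu^2s,\qquad F_s=\frac{4\mu^3-1}{3}-4\mu^2(\mu-u),
\]
and both are Lipschitz. Inside each region,
\[
F_{tt}=4\mu(\mu-2s)\mu_t\le0,\qquad F_{ss}=8\mu(u-\mu)\mu_s\le0,\qquad F_{ts}=-4\mu^2.
\]
Indeed, $\mu_t$ is zero except where $\mu=u\ge2s$, and $\mu_s$ is zero except where $\mu=2s\ge u$. The term $-\eta z(1-z)$ adds $2\eta$ to each second derivative. The last term of $H$ does not increase the pure derivatives, and adds at most $2\eta\le4\mu^2$ to the mixed one. So (P2) holds.

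\emph{Non-negativity.} Using $4(\mu-u)s=(\mu-z)^2-(\mu-u-s)^2$, we find
\[
H=z\Big[\frac{(1-\mu)^2(1+2\mu)}{3}+(\mu^2-\eta)(1-z)\Big]+\Big[\mu^2(\mu-u-s)^2-\eta(v-u-s)_+^2\Big].
\]
Both brackets are non-negative, because $\mu\ge v$ and $v^2\ge\eta$.

\emph{Condition (P1) and the value.} We have $H(0,1)=1$. At $s=0$ we have $H_t-H_s=4(v^2-\eta)(v-u)_+\ge0$. On that edge, $H=P_\eta(u)$ for $u\ge v$, and $H_t=-P_\eta'(v)=0$ for $u<v$. Thus $\val(H)=P_\eta(v)$.
\end{proof}

\begin{lemma}\label{lem:set}
If $\kappa=1-2\zeta\in[0,1/5]$, then $\rho_r(\infty,\zeta)\le12\kappa^3+O(1/r)$.
\end{lemma}
\begin{proof}
Let $N=\lceil12\kappa^2r\rceil+4$. Put $g(0)=0$ and
\[
g(k)=\frac{1-\zeta+\kappa\min\{k-1,N\}}{r}\quad(k\ge1),\qquad K(i,j)=(1-\zeta)\frac jr-\frac{i}{4(r-j)},
\]
where $0/0=0$. The sequence $g$ is concave and bounded by $g^*=(1+\kappa N)/r=12\kappa^3+O(1/r)$. Take $r$ large enough that $g^*\le1/8$. We have $K\ge-1/4$. Also $DK\le0$, because $1/(r-j)$ is increasing and convex in $j$.

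Let $h(i,j)=\max\{K(i,j),g(i+j)\}$, except that $h(0,r)=1=K(0,r)+\zeta$. Then $h\ge0$ and $h(i,0)=h(i-1,1)=g(i)$. It remains to show $Dh\le\zeta$. Fix $x=(i,j)$ and $y=(i+a,j+b)$ with $a+b\ge2$, and put
\[
U=h(x)+a[h(i+1,j)-h(x)]+b[h(i,j+1)-h(x)].
\]
We must prove $h(y)\le U+\zeta$.

Suppose $h(x)=K(x)$, which always holds when $i=0$. From $h\ge K$ and $DK\le0$ we get $U\ge K(y)$. This suffices, since $g^*\le1/8\le K(y)+\zeta$.

Otherwise $i\ge1$ and $h(x)=g(k)>K(x)$, where $k=i+j$. Then
\[
U\ge g(k)+(a+b)[g(k+1)-g(k)]\ge g(k+a+b)\ge0,
\]
so we only need $K(y)\le U+\zeta$. If $k\le N$, the first inequality gives $U\ge\kappa(j+b)/r$, while $K(y)\le(\kappa+\zeta)(j+b)/r$.

If $k>N$, write $x/r=(t,s)$ and $y/r=(t',s')$. From $s/2-1/4\le K(x)<1/8$ we get $s<3/4$. Hence $s/2-t\le K(x)<g^*$, and
\[
3t>t+s-2g^*\ge(N/2-2)/r\ge6\kappa^2.
\]
The inequality of arithmetic and geometric means now gives
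\[
K(y)\le1-\zeta-\frac{1-s'}{2}-\frac{t}{4(1-s')}\le1-\zeta-\sqrt{t/2}\le1-\zeta-\kappa=\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
(a) Let $H$ be an $(\eta,\infty)$-profile. The gradient of $H+\eta(t+s)(1-t-s)$ is coordinatewise non-increasing, so this function is an $(\infty,0)$-profile. Lemma~\ref{lem:lower}(iii) with $N\to\infty$ gives $H(1-u,0)\ge P_\eta(u)$. Lemma~\ref{lem:pair} matches this for $\eta\le1$. For $\eta>1$ both sides of the claimed formula are zero, by monotonicity in $\eta$.

(b) The lower bounds are Lemma~\ref{lem:lower}, with $u=4^{-1/3}$ and $N=\lceil\zeta^{-1/2}\rceil$ in (iii) when $\zeta\le1$; for $\zeta>1$ they are trivial. Lemma~\ref{lem:set} gives the upper bound for $2/5\le\zeta\le1/2$, and monotonicity gives it for $\zeta>1/2$. The profile of Lemma~\ref{lem:pair} for $\eta=0$ satisfies (P3) for every $\zeta$. So for $\zeta<2/5$ we have $\rho(\infty,\zeta)\le4^{-4/3}<20/125<20(1-2\zeta)^3$.
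\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Let $\epsilon_k=|\lambda(k)|/f(C)\in[0,r]$. For the first claim, replace $\epsilon_3,\dots,\epsilon_{r-1}$ by $\epsilon_r$. By monotonicity of $\rho_r$, it is enough to attain $\rho_r(\eps)$ for this vector.

Round each entry up to the grid $\{(1+\delta)^\ell\delta/r^2:0\le\ell\le L\}$, where $L=O(\delta^{-1}\log(r/\delta))$. The result $\eps'$ satisfies $\epsilon'_k\le(1+\delta)\epsilon_k+\delta/r^2$. If $h$ is a blind $\eps'$-table, then by \eqref{eq:q} the array $(h+\delta q)/(1+\delta)$ is a blind $\eps$-table. Hence $\rho_r(\eps')\ge\rho_r(\eps)-\delta$.

There are at most $(L+1)^2$ candidates for $\eps'$ in the first claim, and at most $r^L$ non-decreasing candidates in general. Run WLS for each and keep the best output. The total loss is $2\delta$, and we rescale $\delta$.

The first term of \eqref{eq:new} follows from Theorem~\ref{thm:value}(a) with $u=4^{-1/3}$, since $u(1-u)\le1/4$. The second follows from Theorem~\ref{thm:value}(b) when $\lambda(r)<0$, and from the first term when $\lambda(r)=0$.
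\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}
We have replaced the bound of Liu \textit{et al.}\ by the optimal guarantee in terms of submodularity indices on feasible sets. Insertions, deletions and exchanges suffice to attain it, once the search follows the potential given by the dual of \eqref{eq:lp}. A bound on the pairwise index alone allows a constant ratio exactly when $\eta<1$, and a bound on the index of order $r$ alone exactly when $\zeta<1/2$.

The results are theoretical. We have not run WLS against NLP models, and the polynomial factor in its query bound is large. Our lower bounds use large blocks, so better ratios may hold when every word has few substitutes. Other open questions are a closed form for $\rho(\infty,\zeta)$, an efficient deterministic algorithm with the same ratios, and the exact ratios for general matroids, where the mixed sets of Lemma~\ref{lem:table} need not be feasible.

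\begin{thebibliography}{99}
\bibitem{alzantot} M. Alzantot \textit{et al.}, ``Generating natural language adversarial examples,'' in \textit{EMNLP}, 2018.
\bibitem{zang} Y. Zang \textit{et al.}, ``Word-level textual adversarial attacking as combinatorial optimization,'' in \textit{ACL}, 2020.
\bibitem{liu} S. Liu, N. Lu, C. Chen, and K. Tang, ``Efficient combinatorial optimization for word-level adversarial textual attack,'' arXiv:2109.02229.
\bibitem{zhou} Y. Zhou and C. J. Spanos, ``Causal meets submodular: Subset selection with directed information,'' in \textit{NeurIPS}, 2016.
\bibitem{lee} J. Lee, V. Mirrokni, V. Nagarajan, and M. Sviridenko, ``Non-monotone submodular maximization under matroid and knapsack constraints,'' in \textit{STOC}, 2009.
\bibitem{bf} N. Buchbinder and M. Feldman, ``Constrained submodular maximization via new bounds for DR-submodular functions,'' in \textit{STOC}, 2024.
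\bibitem{al} V. Aggarwal and Y. Lu, ``Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization,'' arXiv:2610.00545.
\bibitem{threshold} ``The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints,'' arXiv:2612.50790.
\bibitem{origin} ``The origin matters: Optimal approximation for monotone submodular maximization with feasible queries,'' arXiv:2612.41940.
\bibitem{wz} J. Ward and S. \v{Z}ivn\'y, ``Maximizing $k$-submodular functions and beyond,'' \textit{ACM Trans. Algorithms}, 2016.
\bibitem{lei} Q. Lei \textit{et al.}, ``Discrete adversarial attacks and submodular optimization with applications to text classification,'' arXiv:1812.00151.
\bibitem{moon} S. Moon, G. An, and H. O. Song, ``Parsimonious black-box adversarial attacks via efficient combinatorial optimization,'' in \textit{ICML}, 2019.
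\bibitem{khanna} S. Khanna, R. Motwani, M. Sudan, and U. Vazirani, ``On syntactic versus computational views of approximability,'' \textit{SIAM J. Comput.}, 1998.
\bibitem{fw} Y. Filmus and J. Ward, ``Monotone submodular maximization over a matroid via non-oblivious local search,'' \textit{SIAM J. Comput.}, 2014.
\bibitem{bfns} N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz, ``Submodular maximization with cardinality constraints,'' in \textit{SODA}, 2014.
\bibitem{nw} G. L. Nemhauser and L. A. Wolsey, ``Best algorithms for approximating the maximum of a submodular set function,'' \textit{Math. Oper. Res.}, 1978.
\bibitem{vondrak} J. Vondr\'ak, ``Symmetry and approximability of submodular maximization problems,'' \textit{SIAM J. Comput.}, 2013.
\bibitem{cdk} F. Chierichetti, A. Dasgupta, and R. Kumar, ``On additive approximate submodularity,'' arXiv:2010.02912.
\bibitem{raghavendra} P. Raghavendra, ``Optimal algorithms and inapproximability results for every CSP?'' in \textit{STOC}, 2008.
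\end{thebibliography}
\end{document}
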